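# Narrow Flow-Map Students: Velocity Supervision Needs the Intrinsic Dimension, Map Supervision the Linear Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-step generator can be distilled from a flow-matching teacher through its flow map or through its velocity. With unlimited capacity the two targets give the same student, yet FlowMap-OPD found that they transfer very differently. We determine the capacity each target requires, measured by the width $k$ of the student's first layer, with the rest of the network unrestricted. For every bounded data distribution, velocity supervision on noised data recovers the distribution once $k$ exceeds its *intrinsic* dimension. Flow-map supervision recovers it if and only if $k$ reaches its *linear* dimension, the rank of the covariance. The gap is robust: for low-dimensional data, directions of the seed that carry little data variance are almost independent of the teacher's sample, so map regression collapses to the mean. On an explicit curve in $\mathbb R^d$, velocity supervision succeeds at width two, while map supervision collapses at every width $o(d/\log d)$. The supervised states matter as well. On the vertices of a simplex, width one suffices with noised data, but the student's own deterministic rollouts cause mode collapse at every width $o(d/\log^2 d)$.

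## 1. Introduction

A distilled generator often cannot copy its teacher, and the supervised quantity then decides what it learns. In FlowMap-OPD, Li, Wan, and Zhu [1] distill an XL/2 teacher into a B/2 student. Velocity matching with a consistency penalty reaches FID 18.23, while regression on the flow map ends at 32.84. Vouitsis et al. [2] observed a similar ordering for consistency models and left its explanation open.

The standard guarantees do not separate the two targets. They control the generated distribution through the distance between student and teacher maps [1, 3, 4], which is the quantity that map regression minimizes. To see a difference, one must study students that are unable to represent the teacher. We take the basic case of a narrow first layer followed by an arbitrary network, and ask: *how wide must the student be under each form of supervision, and does the answer depend on the supervised states?*

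The first question has a different answer for each target. Velocity supervision only needs the first layer to tell data points apart, which is possible just above the intrinsic dimension. Map supervision needs the first layer to predict which data point the teacher assigns to a seed. We prove that this assignment uses every direction in which the data vary, even when the data lie on a curve.

The answer to the second question is yes. The advantage of the velocity holds on noised data, and it can disappear on the student's own deterministic rollouts.

Our contributions are:

- **Intrinsic dimension for the velocity** (Section 3). Global minimizers of the decoupled loss of [1], evaluated on noised data, recover the data distribution at every width above the intrinsic dimension. This threshold is sharp.
- **Linear dimension for the flow map** (Section 4). For every bounded distribution, we bound the best map error from below by the covariance eigenvalues left out by PCA. We also prove that low-variance directions of the seed reveal almost nothing about a low-dimensional sample. For nearly orthogonal data we obtain the optimal constant.
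- **A cost of deterministic rollouts** (Section 5). On a simplex, every narrow on-policy fixed point collapses to one vertex, whatever its first layer.

## 2. Background

Let $X\sim\mu$ be data in $\mathbb R^d$ with compact support $S$, and let $N$ be independent standard Gaussian noise. Unless stated otherwise, we normalize so that $|X-\mathbb EX|\le1$. We write $\|Z\|_2^2=\mathbb E|Z|^2$ and $\operatorname{Var}Z=\|Z-\mathbb EZ\|_2^2$. The letter $C$ denotes universal constants.

**Teacher.** Let $p_t$ be the law of $(1-t)X+tN$. The teacher is the exact flow-matching velocity [6, 7],
$$v^T(x,t)=\frac{x-\mathbb E[X\mid(1-t)X+tN=x]}{t},$$
with flow map $\psi^T_{t\to r}$. From a seed $\xi\sim\mathcal N(0,I_d)$ it generates $Y=\lim_{r\to0}\psi^T_{1\to r}(\xi)$, which has law $\mu$ (Supp. A).

**Two dimensions.** Let $\Sigma$ be the covariance of $\mu$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. The *linear dimension* is $\operatorname{rank}\Sigma$. The *intrinsic dimension* is at most $m\ge0$ if, for some $H\ge1$,
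$$S\text{ contains an }\eta\text{-net of size at most }e^H\eta^{-m}\quad\text{for all }0<\eta\le1.\tag{1}$$
A finite set has $m=0$, and a compact $m$-manifold has exponent $m$. By Dudley's inequality [23], the Gaussian width $w=\mathbb E\sup_{x\in S}\langle x,N\rangle$ satisfies $w^2\le C(H+m)$.

**Students of width $k$.** A student has a first layer $A\in\mathbb R^{k\times d}$ with $1\le k\le d$, a denoising head $f$, and an endpoint head $g$. Its velocity and its map to time zero are
$$v^\theta(x,t)=\frac{x-f(Ax,t)}t,\qquad G^\theta(x,t)=g(Ax,t),\qquad \delta\le t\le1.\tag{2}$$
Here $\delta\in(0,1/2]$ is a cutoff, with boundary condition $g(\cdot,\delta)=f(\cdot,\delta)$. The heads are arbitrary bounded $C^1$ functions, so we may take the rows of $A$ orthonormal. The one-step sample is $\hat Y=G^\theta(\xi,1)$. This models a data-prediction network with a bottleneck input embedding [8].

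**Two losses.** Flow-map supervision regresses the teacher's sample:
$$\mathcal L_{\rm map}=\mathbb E|G^\theta(\xi,1)-Y|^2.\tag{3}$$
For this loss we allow all measurable heads. The optimal output for a given $A$ is then $\mathbb E[Y\mid A\xi]$.

Decoupled velocity supervision [1] uses state distributions $d_t$ and a weight $\lambda_c>0$:
$$\mathcal L_{\rm vel}=\int_\delta^1\mathbb E_{x\sim d_t}\big[|v^\theta-v^T|^2+\lambda_c|c^\theta|^2\big]dt,\qquad c^\theta=\partial_tG^\theta+(J_xG^\theta)v^\theta.\tag{4}$$

## 3. Velocity Supervision and the Intrinsic Dimension

We first supervise the velocity on noised data, $d_t=p_t$.

**Theorem 1 (Recovery above the intrinsic dimension).** *Assume (1). For every $\lambda_c>0$, the loss (4) attains its minimum over students of width $k$. Let $\nu_\delta$ be the one-step output law of any minimizer.*

1. *If $k>m$, then $W_2(\nu_\delta,\mu)\to0$ as $\delta\to0$.*
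2. *If $k\ge2(H+m)$, then $W_2^2(\nu_\delta,\mu)\le C(d\delta)^{1/5}$.*
3. *For the uniform law on the unit sphere of $\mathbb R^{m+1}$, the conclusion of part 1 fails for every $k\le m$.*

The second part shows that a modest increase in width makes a polynomially small cutoff sufficient. The proof is in Supp. B.

**A narrow velocity has a narrow flow map.** Under (2), the coordinates $Ax$ obey a closed ODE. For the optimal head, this ODE is flow matching for the projected data $AX$. The student integrates it with zero consistency residual and then decodes $X$ from $AX$.

**Re-noising rollouts visit the training states.** Sample the minimizer as a consistency model, $x_{t_{i+1}}=(1-t_{i+1})G^\theta(x_{t_i},t_i)+t_{i+1}N_i$, with fresh noise on a grid $1=t_0>t_1>\cdots$ in $[\delta,1]$. Then
$$\operatorname{TV}\big(\operatorname{Law}(x_{t_i}),p_{t_i}\big)\le W_2(\nu_\delta,\mu)\sum_{j\le i}\frac{1-t_j}{2t_j}.\tag{5}$$
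For $k>m$ and a fixed grid, the training states are therefore asymptotically on-policy for this sampler.

## 4. Flow-Map Supervision and the Linear Dimension

The results of this section hold for every first layer, including one optimized with full knowledge of the teacher. They do not depend on a rollout, since the input in (3) is the seed.

### 4.1 The map error is bounded below by the PCA tail

**Theorem 2 (Linear dimension is necessary).** *Assume (1). For any $A$ of width $k$, the error $\varepsilon=\|Y-\mathbb E[Y\mid A\xi]\|_2$ satisfies*
$$\sum_{i>k}\lambda_i^2\le16\,\varepsilon^2,\qquad \sum_{i>k}\lambda_i\le C\varepsilon\sqrt{H+m\log(e/\varepsilon)}.\tag{6}$$
*The law of $\mathbb E[Y\mid A\xi]$ is at $W_2$-distance at least $\varepsilon^2/2$ from $\mu$. In particular, it equals $\mu$ for some $A$ of width $k$ if and only if $k\ge\operatorname{rank}\Sigma$.*

The proof (Supp. C.1) shows that the sample is positively correlated with the seed in every direction of data variance. A student that ignores such a direction cannot reproduce this correlation.

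### 4.2 Low-variance directions reveal almost nothing

Theorem 2 excludes accurate regression. The next result shows that regression can fail completely.

**Theorem 3 (Collapse of map regression).** *Let $\varphi$ be a $1$-Lipschitz map from $\mathbb R^d$ to a separable Hilbert space. For any $A$ of width $k$,*
$$\operatorname{Var}\mathbb E[\varphi(Y)\mid A\xi]\le17\,\big(w^2(\lambda_1+\dots+\lambda_k)\big)^{1/3}.\tag{7}$$

The bound involves neither the ambient dimension nor any Lipschitz constant of the teacher or the student. The proof is in Supp. C.2.

**The regression student outputs the mean.** Take $\varphi$ to be the identity. If the top $k$ principal components carry variance $o(1/(H+m))$, the student's output has variance $o(1)$.

**A perceptual loss does not recover the teacher's samples.** For the loss $\mathbb E|\varphi(\hat Y)-\varphi(Y)|^2$, no student improves on the constant feature prediction $\mathbb E\varphi(Y)$ by more than the right side of (7).

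**Bounds through the map error cannot certify narrow students.** For a student (2), the seed enters the network only through $A\xi$, however many sampling steps are taken. Theorems 2 and 3 therefore bound the map error of the student of Theorem 1 as well. In the collapse regime, that student has the right distribution and is almost uncorrelated with the teacher's sample from the same seed.

### 4.3 The optimal constant for nearly orthogonal data

When distinct data points are nearly orthogonal, the PCA tail itself is the lower bound.

**Theorem 4 (Sharp PCA bound).** *Let $\mu$ be uniform on $n\ge3$ unit vectors with pairwise inner products at most $\kappa\in[0,1)$. For any $A$ of width $k$ and any measurable $g$,*
$$\min\Big\{\mathbb P\big(g(A\xi)\ne Y\big),\ \mathbb E|g(A\xi)-Y|^2\Big\}\ \ge\ \sum_{i>k}\lambda_i-C\sqrt{\kappa+(\log n)^{-1/2}}.\tag{8}$$
*For one-hot data and $k<d$, some student has $\mathbb P(g(A\xi)\neq Y)=\sum_{i>k}\lambda_i+1/d$.*

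On one-hot data, map regression thus retains at most a fraction $k/d+o(1)$ of the variance. The proof is in Supp. C.3.

## 5. Velocity Supervision on Deterministic Rollouts

A consistent MeanFlow student [5] visits the marginals of its own velocity ODE [1, Section 3]. We call a student an *on-policy fixed point* if its heads minimize (4) when $d_t$ is frozen at these marginals.

**Theorem 5 (Mode collapse on deterministic rollouts).** *Let $d\ge3$, let $\mu$ be uniform on $\{0,e_1,\dots,e_d\}$, and let $(1-\delta)/\delta\ge8\sqrt{\log d}$. Every on-policy fixed point of width $k$, with any first layer, satisfies*
$$\mathbb E|\hat Y|\le C\sqrt{k/d}\,\log d.\tag{9}$$
*Such fixed points exist for every $k<d$.*

For $k=o(d/\log^2d)$, almost all samples lie near the vertex $0$, whose true probability is $1/(d+1)$. On noised data, the same loss recovers this distribution at width one.

**The student never commits to a vertex.** The teacher selects a vertex using coordinates that the student cannot see. Averaging over them leaves almost no drift, so the student's state remains close to rescaled noise. At low noise levels, the teacher correctly identifies such a state as a noisy copy of $0$. Supp. D gives the proof.

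## 6. Examples

**Shifts of a pulse.** Let $d=2n$ and $X=n^{-1/2}(\cos j\omega,\sin j\omega)_{j=1}^n$, with $\omega$ uniform on $[0,2\pi]$. These are the Fourier coefficients of a randomly shifted band-limited pulse. The curve has length at most $\pi d$, so (1) holds with $m=1$ and $H=\log(3d)$. Its covariance is $I/d$.

**Vertices of a simplex.** The law of Theorem 5 has $m=0$, $H=\log(d+1)$, and a full-rank covariance $\Sigma\preceq I/d$.

| Supervision | Pulse | Simplex |
|---|---|---|
| Velocity on noised data: recovery at | $k=2$ | $k=1$ |
| Flow map: recovery only at | $k=d$ | $k=d$ |
| Flow map: collapse for | $k=o(d/\log d)$ | $k=o(d/\log d)$ |
| Velocity on deterministic rollouts: collapse for | not determined | $k=o(d/\log^2d)$ |

Table 1. **The same student class needs constant or nearly full width, depending on the supervision.** Recovery under velocity supervision is in the limit $\delta\to0$.

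## 7. Related Work

**Flow-map distillation.** The closest work is [1], which introduced the decoupled loss and compared the supervised quantities empirically. Its error bounds, like those of [3, 4], pass through the map error. Shen et al. [9] and Nath et al. [10] prove convergence of stop-gradient training to the true flow map in function space. Our results concern students for which that map is out of reach.

**Low-dimensional data.** Ding et al. [11] and Yakovlev [12] obtain low-dimensional guarantees for one-step generators when the data are a Gaussian-smoothed law on a linear subspace. Theorem 2 is a converse to the underlying reduction: the flow map factors through a linear projection only if the data lie in an affine subspace of that dimension. Generalization bounds for flow matching can depend on the intrinsic dimension [13], and bottleneck embeddings work well with data prediction in practice [8].

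**Privileged teachers.** On-policy imitation can fail when the expert sees more than the learner, a phenomenon known as the imitation gap [21, 22]. Theorem 5 gives a quantitative instance for an exact flow-matching teacher, uniformly over linear observations.

**Techniques.** Theorem 1 combines the marginal-preserving projection of [6, 7, 14] with the idea of almost-sure embedding above the intrinsic dimension [15]. The teacher's map is the heat-flow map of Kim and Milman [16]; see [24] for its existence in general. It is not an optimal transport map in general [17], so the simple bound for gradient fields in Lemma D.1 is not available for it. For Theorem 3 we instead combine Stein's method [18] with an energy estimate for the inverse flow. Theorem 4 uses the I-MMSE identity [19] and an argument of all-or-nothing type [20].

## 8. Conclusion

For a narrow student, the velocity and the flow map are different learning problems. The first is governed by the intrinsic dimension of the data and the second by its linear dimension. Deterministic on-policy states can erase this advantage.

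**Limitations.** We study population losses, exact flow-matching teachers, and unrestricted heads. The separation concerns first-layer width, not total parameter count. The variance collapse concerns one-step regression, and we do not claim that the exponents in (6) and (7) are optimal. Theorem 5 is a worst-case statement about narrow students and does not contradict the benefit of native rollouts measured in [1].

---

# Appendix

Supp. A proves three estimates for the teacher's flow. Supp. B, C, and D prove the results of Sections 3, 4, and 5. Throughout, $z=A\xi$ and $Q=I-A^\top A$, so $Q\xi$ is independent of $z$.

## A. The Teacher's Flow

This section applies to every compactly supported $\mu$. Put $u=(1-t)/t$ and $y_u=\psi^T_{1\to t}(\xi)/t$. The teacher ODE becomes
$$\dot y_u=D_u(y_u),\qquad y_0=\xi,\qquad D_u(y)=\frac{\int x\,e^{u\langle x,y\rangle-u^2|x|^2/2}\mu(dx)}{\int e^{u\langle x,y\rangle-u^2|x|^2/2}\mu(dx)}.$$
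Here $D_u(y)=\mathbb E[X\mid uX+N=y]$. It is smooth and bounded, and $\nabla D_u=uV_u$, where $V_u(y)\succeq0$ is the posterior covariance. The law $\pi_u$ of $uX+N$ solves the continuity equation for $D_u$, so $y_u\sim\pi_u$. The map $\xi\mapsto y_u$ is a bi-Lipschitz diffeomorphism, with inverse $\Theta_u$. We abbreviate $D_u(y_u)$ and $V_u(y_u)$ by $D_u$ and $V_u$.

Translating $\mu$ translates $Y$ by the same vector, so we may center $\mu$ when convenient.

Draw $X_u$ from the posterior given $y_u$, and set $N_u=y_u-uX_u$. Then $X_u\sim\mu$ and $N_u\sim\mathcal N(0,I)$ are independent, and
$$\xi=N_u+\int_0^u(X_u-D_s)\,ds.\tag{10}$$

**Lemma A.1 (Endpoint and posterior sample).** *The limit $Y$ exists, has law $\mu$, and satisfies $\|Y-X_u\|_2^2\le4w/u$.*

*Proof.* We have $\frac d{du}(y_u/u)=-\mathbb E[N_u\mid\xi]/u^2$, whose $L^2$ norm is at most $\sqrt d/u^2$. Hence $y_u/u=X_u+N_u/u$ converges almost surely and in $L^2$. The limit has law $\mu$ and equals $Y$, because $t=1/(1+u)$. Moreover,
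$$Y-X_u=\frac{N_u}u-\int_u^\infty\mathbb E[N_s\mid\xi]\,\frac{ds}{s^2}.$$
The variable $Y$ is a function of $\xi$ with values in $S$, and $\pm N_s$ are standard Gaussian. Thus $|\mathbb E\langle Y,N_s\rangle|\le w$ and $\mathbb E\langle Y,Y-X_u\rangle\le2w/u$. Since $Y$ and $X_u$ have the same law, $\|Y-X_u\|_2^2=2\mathbb E\langle Y,Y-X_u\rangle$. ∎

**Lemma A.2 (Seed–sample correlation).** *Let $P$ be an orthogonal projection and $\sigma=\|PX\|_2$. For every $L>0$,*
$$\mathbb E\langle P\xi,Y\rangle\ge\sigma\int_0^L\big(\sigma-\|PD_s\|_2\big)\,ds.\tag{11}$$
*If $|X-\mathbb EX|\le1$, then $\mathbb E\langle P\xi,Y\rangle\ge\frac14\operatorname{tr}(P\Sigma)$.*

*Proof.* By (10), independence, and Cauchy–Schwarz,
$$\mathbb E\langle P\xi,X_u\rangle=\int_0^u\big(\sigma^2-\mathbb E\langle PD_s,PX_u\rangle\big)ds\ge\sigma\int_0^u\big(\sigma-\|PD_s\|_2\big)ds.$$
The last integrand is nonnegative by Jensen's inequality. Letting $u\to\infty$ and using Lemma A.1 gives (11).

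For the second claim, center $\mu$. The posterior density with respect to $\mu$ is $\ell(x,y)=e^{s\langle x,y\rangle-s^2|x|^2/2}/Z(y)$, where $Z$ is the density of $\pi_s$ with respect to the standard Gaussian. Jensen's inequality gives $Z\ge e^{-s^2/2}$. Hence
$$\mathbb E\int\ell(x,y_s)^2\mu(dx)\le e^{s^2/2}\int\mathbb E\,e^{2s\langle x,N\rangle-s^2|x|^2}\mu(dx)\le e^{3s^2/2}.$$
Since $PD_s=\int Px\,(\ell-1)\,d\mu$, we get $\|PD_s\|_2^2\le\sigma^2(e^{3s^2/2}-1)\le4s^2\sigma^2$ for $s\le1/2$. Apply (11) with $L=1/2$. ∎

**Lemma A.3 (Energy estimate for the inverse flow).** *For every $a\in\mathbb R^d$,*
$$\mathbb E|\nabla\Theta_u(y_u)a-a|^2\le\tfrac14u^2\,a^\top\Sigma a.$$

*Proof.* Let $\dot\zeta_s=sV_s\zeta_s$ with terminal value $\zeta_u=a$, so that $\zeta_0=\nabla\Theta_u(y_u)a$. Completing the square gives
$$-\frac d{ds}|\zeta_s-a|^2=\frac s2\,a^\top V_sa-2s\Big(\zeta_s-\frac a2\Big)^{\!\top}V_s\Big(\zeta_s-\frac a2\Big)\le\frac s2\,a^\top V_sa.$$
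Integrate over $[0,u]$ and use $\mathbb EV_s\preceq\Sigma$. ∎

## B. Velocity Supervision on Noised Data

We prove Theorem 1 and (5). Put $U=(1-\delta)/\delta$ and
$$r_A(u)=\mathbb E\big|X-\mathbb E[X\mid A(uX+N)]\big|^2\le1.$$
This function is nonincreasing in $u$, since a noisier observation can be simulated from a cleaner one. It is continuous in $A$ by the posterior formula and dominated convergence.

**The minimizers.** Since $|du|=dt/t^2$, orthogonality of conditional expectations shows that the velocity term of (4) is at least $\int_0^U(r_A-r_I)\,du$. Equality holds exactly for the smooth bounded head
$$f(z',t)=\mathbb E\big[X\mid(1-t)AX+tAN=z'\big].$$

For this head, the projected velocity $(z'-Af(z',t))/t$ is the flow-matching velocity of $AX$, because $AN$ is standard Gaussian. Its flow $\phi_{t\to r}$ therefore carries $A_\#p_t$ to $A_\#p_r$.

The residual $c^\theta$ is the derivative of $g$ along this flow. It is continuous, and $A_\#p_t$ has full support. The consistency term thus vanishes exactly for $g(\cdot,t)=f(\phi_{t\to\delta}(\cdot),\delta)$.

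The minimizers of (4) consist of these heads and a matrix $A$ minimizing $\int_0^Ur_A$, which exists by compactness. For every $t$, the map $G^\theta(\cdot,t)$ carries $p_t$ to the law $\nu_\delta$ of $\mathbb E[X\mid A(UX+N)]$. Consequently, for any random first layer $B$,
$$W_2^2(\nu_\delta,\mu)\le r_A(U)\le\frac1U\int_0^Ur_A(u)\,du\le\frac1U\int_0^U\mathbb E\,r_B(u)\,du.\tag{12}$$

**A random first layer.** Let $\Gamma$ be an independent $k\times d$ standard Gaussian matrix, and let the rows of $B$ be an orthonormal basis of its row space. Fix $u\ge1$ and $0<\rho\le1$, and take a $1/u$-net of $S$ of size at most $e^Hu^m$.

Let $\hat X$ minimize $|\Gamma(x-X-N/u)|$ over the net. Given $\Gamma$, this is a function of $B(uX+N)$. Comparison with the net point $X'$ nearest to $X$ gives
$$|\Gamma(\hat X-X)|\le|\Gamma(X'-X)|+2|\Gamma N|/u.$$
The right side has mean at most $3\sqrt{kd}/u$. It therefore exceeds $3\sqrt{kd}/(u\rho^2)$ with probability at most $\rho^2$.

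For a fixed unit vector $v$, the Chernoff bound gives $\mathbb P(|\Gamma v|\le a\sqrt k)\le(\sqrt e\,a)^k$. Apply this with $a=3\sqrt d/(u\rho^3)$ to the directions from $X$ to all net points farther than $\rho$. A union bound and $|\hat X-X|\le2$ give
$$\mathbb E\,r_B(u)\le\mathbb E|\hat X-X|^2\le5\rho^2+4e^Hu^m\Big(\frac{5\sqrt d}{u\rho^3}\Big)^k.\tag{13}$$

**Part 1.** If $k>m$, let $u\to\infty$ and then $\rho\to0$ in (13). Thus $\mathbb E\,r_B(u)\to0$, and the right side of (12) tends to zero.

**Part 2.** If $k\ge2(H+m)$, then $k\ge2$ and $e^Hu^m\le(eu)^{k/2}$. The right side of (13) is then at most $9\rho^2$ for $u\ge70d/\rho^8$. Hence (12) is at most $9\rho^2+70d/(\rho^8U)$. If $U\ge d$, take $\rho^{10}=d/U\le2d\delta$. If $U<d$, the claim is trivial.

**Part 3.** On the sphere, the reflection $I-2Q$ preserves $\mu$ and leaves $AX$ unchanged. Hence $Q\,\mathbb E[X\mid A(UX+N)]=0$, and $\nu_\delta$ is supported on the row space of $A$. For $k\le m$ this gives $W_2^2(\nu_\delta,\mu)\ge\mathbb E|QX|^2\ge1/(m+1)$.

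**The rollout bound.** One re-noising step carries $p_{t_i}$ to the law of $(1-t_{i+1})\hat Y+t_{i+1}N$, with $\hat Y\sim\nu_\delta$. Unit Gaussians with means $a$ and $b$ are within $|a-b|/2$ in total variation. This law is therefore within $(1-t_{i+1})W_2(\nu_\delta,\mu)/(2t_{i+1})$ of $p_{t_{i+1}}$. Markov kernels contract total variation, so these errors add, proving (5). ∎

## C. Flow-Map Supervision

### C.1 Proof of Theorem 2

Write $g=\mathbb E[Y\mid z]$, so that $\varepsilon\le1$.

**First inequality.** Let $a_1,\dots,a_{d-k}$ be an orthonormal basis of $\ker A$ that diagonalizes the compression of $\Sigma$, in decreasing order. Cauchy interlacing gives $a_j^\top\Sigma a_j\ge\lambda_{k+j}$. Lemma A.2 and the independence of $\langle a_j,\xi\rangle$ and $g$ give
$$\tfrac14\lambda_{k+j}\le\mathbb E\big[\langle a_j,\xi\rangle\langle a_j,Y-g\rangle\big]\le\|\langle a_j,Y-g\rangle\|_2.$$
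Squaring and summing proves the first inequality of (6).

**Second inequality.** Summing without squaring gives
$$\tfrac14\sum_{i>k}\lambda_i\le\mathbb E\langle Q\xi,Y-g\rangle.\tag{14}$$
We may assume $\varepsilon>0$. Put $\Xi=H+m\log(e/\varepsilon)$. For $j\ge0$, let $Y_j$ be the point nearest to $Y$ in an $\varepsilon2^{-j}$-net of log-size at most $(j+1)\Xi$. Then
$$Y-g=(Y_0-g)+\sum_{j\ge0}(Y_{j+1}-Y_j).$$

We use the standard fact that the maximum of $|\langle Q\xi,v\rangle|$ over $M$ fixed unit vectors has $L^2$ norm at most $C\sqrt{\log 2M}$. Conditionally on $z$, the direction of $Y_0-g$ takes at most $e^\Xi$ values. Since $\|Y_0-g\|_2\le2\varepsilon$, Cauchy–Schwarz bounds its contribution to (14) by $C\varepsilon\sqrt\Xi$.

The increment $Y_{j+1}-Y_j$ has length at most $2\varepsilon2^{-j}$ and takes at most $e^{(2j+3)\Xi}$ values. It contributes at most $C\varepsilon2^{-j}\sqrt{(j+2)\Xi}$. Summing over $j$ proves (6).

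**The output law.** We have $\operatorname{Var}g=\operatorname{tr}\Sigma-\varepsilon^2$ and $\operatorname{tr}\Sigma\le1$. Hence
$$W_2(\operatorname{Law}(g),\mu)\ge\sqrt{\operatorname{tr}\Sigma}-\sqrt{\operatorname{tr}\Sigma-\varepsilon^2}\ge\varepsilon^2/2.$$
By (6), this is positive when $k<\operatorname{rank}\Sigma$.

Conversely, suppose that the row space of $A$ contains the range of $\Sigma$. Then $D_u(y)$ depends only on $Ay$. Hence $Ay_u$ and $Y=\lim u^{-1}\int_0^uD_s\,ds$ are functions of $z$, and $g=Y$. ∎

### C.2 Proof of Theorem 3

Center $\mu$ and subtract $\varphi(0)$, so that $|\varphi|\le1$ on $S$. Put $\tau=\lambda_1+\dots+\lambda_k\ge\operatorname{tr}(A\Sigma A^\top)$. We may assume that $\mu$ is not a point mass, so $w,\tau>0$.

The vector $z$ is standard Gaussian in $\mathbb R^k$. By duality and density, it suffices to bound $\mathbb E\langle q(z),\varphi(Y)\rangle$ for Hilbert-valued polynomials $q$ with $\mathbb Eq(z)=0$ and $\|q(z)\|_2\le1$. Lemma A.1 gives
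$$\mathbb E\langle q(z),\varphi(Y)\rangle\le2\sqrt{w/u}+\mathbb E\langle q(z),\varphi(X_u)\rangle.\tag{15}$$

**Stein equation.** Write $q=\sum_{n\ge1}q_n$ by Hermite degree, and let $B_i=\partial_i\sum_nq_n/n$. Then $q=\sum_i(z_iB_i-\partial_iB_i)$. Hermite orthogonality gives
$$\sum_i\|B_i(z)\|_2^2=\sum_n\frac{\|q_n(z)\|_2^2}n\le1,\qquad\sum_{i,j}\|\partial_jB_i(z)\|_2^2=\sum_n\frac{n-1}n\|q_n(z)\|_2^2\le1.\tag{16}$$

**Integration by parts.** We have $z=A\Theta_u(uX_u+N_u)$, with $N_u$ independent of $X_u$. Let $M=A\nabla\Theta_u(y_u)A^\top$. Gaussian integration by parts in $N_u$, along row $i$ of $A$, gives
$$\mathbb E\big[(AN_u)_i\langle B_i(z),\varphi(X_u)\rangle\big]=\sum_j\mathbb E\big[M_{ji}\langle\partial_jB_i(z),\varphi(X_u)\rangle\big].$$
This is justified because $B_i$ is a polynomial and $\Theta_u$ is Lipschitz. Substituting into the Stein equation yields
$$\mathbb E\langle q(z),\varphi(X_u)\rangle=\sum_i\mathbb E\big[(z-AN_u)_i\langle B_i,\varphi(X_u)\rangle\big]+\sum_{i,j}\mathbb E\big[(M-I)_{ji}\langle\partial_jB_i,\varphi(X_u)\rangle\big].$$

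**The two error terms.** Equation (10) and Jensen's inequality give $\|z-AN_u\|_2\le2u\sqrt\tau$. Lemma A.3, summed over the rows of $A$, gives $\mathbb E\|M-I\|_{\rm HS}^2\le u^2\tau/4$. By Cauchy–Schwarz, (15), and (16),
$$\mathbb E\langle q(z),\varphi(Y)\rangle\le2\sqrt{w/u}+\tfrac52u\sqrt\tau.$$
At $u=\frac12(w/\tau)^{1/3}$, the right side equals $(2\sqrt2+\frac54)(w^2\tau)^{1/6}$. Squaring proves (7). ∎

### C.3 Proof of Theorem 4

Let $x_1,\dots,x_n$ be the data points and put $L=\sqrt{2\log n}\ge1$. We do not center $\mu$.

**The denoiser is small before time $L$.** The I-MMSE identity [19] states that $I(X;LX+N)=\int_0^Ls\,r_I(s)\,ds$. Here $r_I(s)=1-\|D_s\|_2^2$, and the mutual information equals $L^2/2-\mathrm{KL}(\pi_L\|\pi_0)$. Therefore
$$\int_0^Ls\|D_s\|_2^2\,ds=\mathrm{KL}(\pi_L\|\pi_0)=\mathbb E\log\frac1n\sum_je^{L\langle x_j,LX+N\rangle-L^2/2}.$$
Inside the logarithm, the term with $x_j=X$ equals $e^{L\langle X,N\rangle}$. The other terms have total mean at most $e^{\kappa L^2}$. Using $\log(a+b)\le\log_+a+\log(1+b)$ and Jensen's inequality, the expression is at most $2L+\kappa L^2$.

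The function $s\mapsto\|D_s\|_2^2$ is nondecreasing. Chebyshev's integral inequality thus gives $L^{-1}\int_0^L\|D_s\|_2^2\,ds\le2\kappa+4/L$. Apply (11) with $P=Q$ and use $\sum_{i>k}\lambda_i\le\sigma^2\le1$:
$$\mathbb E\langle Q\xi,Y\rangle\ge L\Big(\sum_{i>k}\lambda_i-\sqrt{2\kappa+4/L}\Big).\tag{17}$$

**Correlation requires disagreement.** To bound the error probability, we may assume that $g=g(z)$ takes values in $S$. Since $\mathbb E\langle Q\xi,g\rangle=0$,
$$\mathbb E\langle Q\xi,Y\rangle=\mathbb E\big[\mathbf 1_{Y\ne g}\langle Q\xi,Y-g\rangle\big]\le L\,\mathbb P(Y\ne g)+\mathbb E\big(\max_j\langle Q\xi,x_j\rangle-L\big)_++\mathbb E|\langle Q\xi,g\rangle|.$$
The second term is at most $\int_L^\infty ne^{-s^2/2}ds\le1$, and the third is at most $1$. With (17), this proves the probability bound in (8).

For the squared error, let $\alpha_j=\mathbb P(Y=x_j\mid z)$. Then
$$\operatorname{Var}(Y\mid z)=\tfrac12\sum_{i,j}\alpha_i\alpha_j|x_i-x_j|^2\ge(1-\kappa)\Big(1-\sum_j\alpha_j^2\Big)\ge(1-\kappa)\big(1-\max_j\alpha_j\big).$$
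The mean of $1-\max_j\alpha_j$ is the smallest error probability, so the remaining bound in (8) follows.

**Sharpness.** For one-hot data, the flow commutes with coordinate permutations. It preserves the hyperplanes $y_i=y_j$, and hence the order of the coordinates. Thus $Y=e_{\arg\max_i\xi_i}$ almost surely. The student that maximizes over the first $k$ coordinates errs with probability $1-k/d$, while $\sum_{i>k}\lambda_i=1-(k+1)/d$. ∎

## D. Deterministic Rollouts

**Lemma D.1 (Gradient fields).** *If $F$ is a smooth bounded gradient field with bounded derivative, then $\operatorname{Var}\mathbb E[F(\xi)\mid z]\le\operatorname{Var}(AF(\xi))$.*

*Proof.* Rotate so that $A$ selects the first $k$ coordinates. For $j>k$, symmetry of $\nabla F$ and integration by parts give $\nabla_z\mathbb E[F_j\mid z]=\mathbb E[\xi_jAF\mid z]$. The Gaussian Poincaré inequality and then Bessel's inequality yield
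$$\sum_{j>k}\operatorname{Var}\mathbb E[F_j\mid z]\le\mathbb E\sum_{j>k}\big|\mathbb E[\xi_jAF\mid z]\big|^2\le\mathbb E\operatorname{Var}(AF\mid z).$$
Add $\operatorname{Var}\mathbb E[AF\mid z]$ to both sides. ∎

We now prove Theorem 5, again with $U=(1-\delta)/\delta$.

**The fixed-point equation.** Every bounded $C^1$ head $f$ has an endpoint head with $c^\theta=0$, and such heads $f$ are dense in $L^2$. A minimizer of (4) therefore has zero consistency loss. Its head $f$ is the conditional expectation of the teacher's denoiser given the projected state.

Write the student's rescaled trajectory as $\xi+b_u$. The projected state follows a closed $C^1$ ODE, so it is a diffeomorphic image of $z$, and $b_u$ is a function of $z$. Conditioning on the projected state is thus the same as conditioning on $z$. Consequently,
$$\dot b_u=\mathbb E[D_u(\xi+b_u)\mid z],\qquad b_0=0,\qquad\hat Y=\dot b_U.\tag{18}$$
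For the simplex,
$$D_u(y)_i=\frac{e^{uy_i-u^2/2}}{1+\sum_je^{uy_j-u^2/2}}.$$
Put $L=8\sqrt{\log d}\in[8,U]$. We construct a function $R_u(z)$ that bounds $|\dot b_u|$ whenever $|b_u|\le1/L$.

**Times $u<L$.** Here $0\le D_u(\xi+b_u)\le e^2D_u(\xi)$ coordinatewise, so we may take $R_u=e^2|\mathbb E[F\mid z]|$ with $F=D_u(\xi)$.

The coordinates of $F$ are nonnegative and exchangeable, and their sum is at most one. Hence $\mathbb EFF^\top\preceq\mathbb E\operatorname{diag}F\preceq I/d$ and $|\mathbb EF|^2\le1/d$. Since $D_u$ is a gradient field, Lemma D.1 gives
$$\mathbb ER_u\le e^2\sqrt{(k+1)/d}.$$

**Times $u\ge L$.** Using $\min(1,a)\le\sqrt a$ and $|b_u|\le1$, we may take
$$R_u=\mathbb E\Big[\sum_ie^{u(\xi_i+1)/2-u^2/4}\,\Big|\,z\Big],\qquad\mathbb ER_u=d\,e^{u/2-u^2/8}\le d\,e^{-u^2/16}.$$

**Collapse.** Let $\mathcal E$ be the event $\int_0^UR_u\,du<1/L$. Markov's inequality gives
$$\mathbb P(\mathcal E^c)\le e^2L^2\sqrt{(k+1)/d}+8d^{-3}.$$
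On $\mathcal E$, the displacement $|b_u|$ cannot reach $1/L$, since at the first such time it would be at most $\int_0^UR_u\,du<1/L$. Thus $|\hat Y|\le R_U$ on $\mathcal E$, while $|\hat Y|\le1$ always. It follows that $\mathbb E|\hat Y|\le\mathbb P(\mathcal E^c)+d^{-3}$, which is (9).

**Existence.** Let $A$ select the first $k<d$ coordinates. Equation (18) says that $A^\top z+b_u$ follows the smooth bounded field $\bar D_u(y)=\mathbb ED_u(y+Q\xi)$. This flow preserves the $(k+1)$-dimensional subspace on which the last $d-k$ coordinates are equal.

On that subspace use the basis $e_1,\dots,e_k,(e_{k+1}+\dots+e_d)/\sqrt{d-k}$. In this basis, $\nabla\bar D_u$ has nonpositive off-diagonal entries, because $\partial_jD_u(y)_i=-uD_u(y)_iD_u(y)_j$ for $i\ne j$. The flow Jacobian $J$ satisfies $\frac d{du}J^{-1}=-J^{-1}\nabla\bar D_u$. Hence $J^{-1}$ is entrywise nonnegative with positive diagonal.

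By Cramer's rule, the leading $k\times k$ minor of $J$ equals $\det J\cdot(J^{-1})_{k+1,k+1}>0$. The map $z\mapsto z+Ab_u(z)$ is therefore a local diffeomorphism at bounded distance from the identity, and so a global diffeomorphism. Thus $\dot b_u$ is a smooth bounded function of the projected state and time. Taking this function as $f$, together with its consistent endpoint head, gives an on-policy fixed point. ∎
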